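\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asmp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Complexity of LMO-Based Optimization under\\ Weight Decay via Domain Folding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimizers built on a linear minimization oracle (LMO), such as Lion and Muon, are run with weight decay, which confines their iterates to a bounded set. They reach $\eps$-stationarity with $O(\eps^{-4})$ samples, with $O(\eps^{-3.5})$ under implicit gradient transport, and with $O(\eps^{-3})$ under variance reduction. The standard lower bounds for the two accelerated rates need a domain whose diameter diverges as $\eps\to0$. On a fixed domain they yield only $\Omega(\eps^{-3})$ and $\Omega(\eps^{-2})$, which leaves room for weight decay itself to accelerate optimization. We show that it does not. Our main tool, \emph{domain folding}, is a black-box reduction that moves any bounded smooth loss from a ball of radius up to $1/\eps$ to a ball of constant radius. It spends one query per query, commutes with expectations, preserves smoothness up to dimension-free constants, and creates no spurious approximate stationary points. We use it to prove that all three exponents are optimal among randomized algorithms at every weight decay, on Euclidean, $\ell_\infty$ and operator-norm balls. On the same fixed domains we obtain $\Omega(\eps^{-(q+1)/q})$ for exact oracles of any order under Lipschitz $q$th derivatives, and $\Omega(\eps^{-7/4})$ for deterministic first-order methods under a Lipschitz Hessian.
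\end{abstract}

\section{Introduction}
Large neural networks are almost always trained with weight decay. For Lion \citep{lion} and Muon \citep{muon}, which normalize their momentum through a linear minimization oracle (LMO), weight decay has an exact interpretation. It turns the optimizer into a stochastic Frank--Wolfe method over a norm ball \citep{chen24,sfyraki}.

\citet{jang} recently placed these methods in one framework with three classes. Plain stochastic LMO needs $O(\eps^{-4})$ iterations. Its variance-reduced version, LMO-VR, needs $O(\eps^{-3})$ iterations with two gradients each. LMO-IGT, which uses implicit gradient transport \citep{arnold,cutkosky}, needs $O(\eps^{-3.5})$ iterations with one gradient each. Without weight decay these exponents are optimal \citep{arjevani20,arjevani23}. With weight decay, the hard instances for the last two classes no longer fit inside the feasible set. If the instance for the single-gradient class is shortened until it fits, it gives $\Omega(\eps^{-3})$, which is exactly the rate of variance reduction. Could a single-gradient method use weight decay to reach that rate?

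A more basic question lies behind this one. The standard lower bounds for accelerated and higher-order nonconvex optimization force the algorithm to travel a distance that diverges as $\eps\to0$. Is this an artifact of the constructions, or is a bounded domain really easier than a very large one?

We answer both questions.

\textbf{Domain folding.} We give a black-box reduction from very weak weight decay to constant weight decay (Theorem~\ref{thm:fold}). It embeds a large ball as a curved surface inside a small ball of polynomially larger dimension. It then extends the loss off this surface so that every approximate stationary point of the extension solves the original problem. The reduction does not depend on the loss and is affine in it, so it applies directly to stochastic and higher-order oracles.

\textbf{Optimality of the three classes.} We prove that the exponents $4$, $3.5$ and $3$ cannot be improved at any weight decay. For stochastic LMO and LMO-VR we determine the dependence on all problem parameters up to absolute constants. For LMO-IGT we do so whenever the weight decay is below an explicit threshold that is independent of $\eps$.

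\textbf{Exact oracles.} We show that the classical exponents $(q+1)/q$ and $7/4$ also persist on a fixed ball. In the first case the exponent given by the shortened chain tends to $0$ as $q$ grows, whereas ours stays above $1$.

Table~\ref{tab} collects the results.

\begin{table}[h]
\centering\small
\caption{Exponents of $1/\eps$ on a feasible set of fixed diameter. The fourth column is what the known constructions give when shortened to fit (Section~\ref{sec:gap}). The exponent in the first row is not new.}
\label{tab}
\begin{tabular}{llccc}
\toprule
Class & Regularity & Whole space & Shortened chain & This work\\
\midrule
Stochastic LMO & Lipschitz gradient & $4$ & $4$ & $4$\\
LMO-VR & averaged smoothness & $3$ & $2$ & $\mathbf{3}$\\
LMO-IGT & Lipschitz Hessian & $3.5$ & $3$ & $\mathbf{3.5}$\\
\midrule
Exact oracle of any order & Lipschitz $q$th derivative & $(q+1)/q$ & $2/q$ & $\boldsymbol{(q+1)/q}$\\
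Deterministic first-order & Lipschitz Hessian & $7/4$ & $5/4$ & $\mathbf{7/4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting and Preliminaries}
We seek approximate stationary points of $F(w)=\E_\xi f(w;\xi)$ over a convex set $\cP\ni0$, where $F(0)-\inf_\cP F\le\Delta$. Norms of vectors are Euclidean. We write $\nabla^j$ for the $j$th derivative, measured in operator norm, and $\mathbb B_B$ for the centered closed ball of radius $B$. We also write $\hat x=x/\|x\|$, with $\hat0=0$. The assumptions below are those of \citet{jang} and are imposed for all $x,y$.

\begin{asmp}[$L$-smoothness]\label{a1}
$\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|$.
\end{asmp}
\begin{asmp}[Bounded variance]\label{a2}
$\E\nabla f(x;\xi)=\nabla F(x)$ and $\E\|\nabla f(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.
\end{asmp}
\begin{asmp}[Averaged smoothness]\label{a3}
$\E\|\nabla f(x;\xi)-\nabla f(y;\xi)\|^2\le L^2\|x-y\|^2$.
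\end{asmp}
\begin{asmp}[Second-order smoothness]\label{a4}
$\|\nabla^2F(x)-\nabla^2F(y)\|\le\rho\|x-y\|$.
\end{asmp}

We next fix the updates, the stationarity measure and the oracle model, and explain why existing lower bounds fall short. Appendix~\ref{app:related} reviews earlier work.

\subsection{LMO-Based Updates and Weight Decay}
Given a gradient estimate $g_t$ and weight decay $\lambda\ge0$, an LMO-based method sets
\[
w_{t+1}=(1-\lambda\eta)w_t+\eta v_t,\qquad v_t\in\arg\min_{v\in\cC}\ip{g_t}{v}.
\]
For $\lambda\eta\le1$ the iterates stay in $\cP=\lambda^{-1}\cC$, which is the whole space if $\lambda=0$. We consider three families of sets $\cC$: Euclidean balls (normalized SGD), $\ell_\infty$ balls (Lion), and operator-norm balls of matrices (Muon). Scaling $\cC$ and $\lambda$ together leaves $\cP$ unchanged, so we scale $\cC$ to Euclidean diameter one. Then
\[
D:=1/\lambda\in(0,\infty]
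\]
is the diameter of $\cP$. We hold $D$ fixed as the dimension grows and $\eps\to0$.

\subsection{Regularized Support Function}
Stationarity is measured by the regularized support function (RSF) of \citet{jang},
\[
\Psi_{\cC,\lambda}(w)=h_\cC(-\nabla F(w))+\lambda\ip{\nabla F(w)}{w},\qquad h_\cC(g)=\max_{v\in\cC}\ip gv .
\]
For $\lambda>0$ it is the Frank--Wolfe gap over $\cP$ multiplied by $\lambda$. For a problem on $\mathbb B_B$ we use the RSF of the Euclidean unit ball with weight decay $1/B$, written
\[
\Psi^F_B(x)=\|\nabla F(x)\|+\ip{\nabla F(x)}{x}/B .
\]

\subsection{Oracle Complexity}
In each round an algorithm selects at most two points. A fresh sample $\xi$ is drawn, and the algorithm observes the value and all existing derivatives of $f(\cdot;\xi)$ at these points. Fix a family of sets and a class of instances. The \emph{complexity} $\mathsf T(\eps)$ is the least number of rounds in which, in every dimension, some randomized algorithm returns $w\in\cP$ with $\E\Psi_{\cC,\lambda}(w)\le\eps$ on every instance. Our upper bounds use only gradients. Our lower bounds allow the full oracle, including queries outside $\cP$.

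\subsection{Existing Lower Bounds}\label{sec:gap}
The instances of \citet{carmon20} and \citet{arjevani23} are chains of $n$ orthogonal links, each of length $r$ and slope of order $\eps$. The links must be discovered in order. Thus $n\asymp\Delta/(\eps r)$, and the chain ends at distance $r\sqrt n$ from the origin.

Under Assumptions~\ref{a1}--\ref{a2} one takes $r\asymp\eps$, and this distance stays bounded. Assumption~\ref{a4} forces $r\asymp\sqrt\eps$, so the distance is $\eps^{-1/4}$. Under Assumption~\ref{a3} one takes $r\asymp1$, and the distance is $\eps^{-1/2}$. A fixed domain holds only $O(r^{-2})$ links. Each link costs $\eps^{-2}$ rounds under Assumption~\ref{a4} and at most order $r^2\eps^{-2}$ rounds under Assumption~\ref{a3}, which gives the exponents $3$ and $2$ in Table~\ref{tab}. The last two rows come from $r\asymp\eps^{1/q}$ at unit cost, and from $r\asymp\sqrt\eps$ at cost $\eps^{-1/4}$.

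\section{Main Results}
We first state the reduction. We then derive the complexity of each of the three classes, followed by the extensions to exact oracles and other norms.

\subsection{Domain Folding}
\begin{thm}[Domain folding]\label{thm:fold}
For every integer $k\ge2$ there are constants $c,C>0$ with the following property. Let $d\ge1$, $\eps\in(0,1]$ and $B\in[1,1/\eps]$. There exist $N\le(Cd/\eps)^C$, an open set $\cU\subset\mathbb B_3\subset\R^N$, and smooth maps
\[
V:\R^N\to\R,\qquad\theta:\R^N\to[0,1],\qquad X:\cU\to\mathbb B_B\subset\R^d
\]
such that the operator
\[
(\cF f)(z):=V(z)+\theta(z)f(X(z))
\]
satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item The functions $\theta$ and $V-\frac12\|\cdot\|^2$ have compact support in $\cU$, and their derivatives of orders $0,\dots,k$ are bounded by $C$. The derivatives of $X$ of orders $1,\dots,k$ are bounded by $C$.
\item For every continuously differentiable $F$ with $|F|\le1$ on $\mathbb B_B$, and every $z\in\R^N$,
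\[
\|\nabla(\cF F)(z)\|\le c\eps\quad\Longrightarrow\quad z\in\cU\ \text{ and }\ \Psi_B^F(X(z))\le\eps .
\]
\end{enumerate}
\end{thm}

The range $B\le1/\eps$ is the natural one, since a loss bounded by one admits no descent path of slope $\eps$ and length more than $2/\eps$. Because $\cF$ is affine, $\E\,\cF f(\cdot;\xi)=\cF F$. Any method for constant weight decay can therefore be run through Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Simulating weight decay $1/B$ with weight decay $1/6$}\label{alg}
\begin{algorithmic}[1]
\Require a method $\mathcal A$ for problems on $\mathbb B_6\subset\R^N$, and an oracle for $f$ on $\mathbb B_B\subset\R^d$
\For{each query $z$ of $\mathcal A$}
\State if $z\in\cU$, query $f(\cdot;\xi)$ at $X(z)$
\State give $\mathcal A$ the value and derivatives of $\cF f(\cdot;\xi)$ at $z$, computed by the chain rule
\EndFor
\State \Return $X(z)$ for the output $z$ of $\mathcal A$, or $0$ if $z\notin\cU$
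\end{algorithmic}
\end{algorithm}

\begin{corollary}[Black-box reduction]\label{cor:red}
Let $|F|\le1$ on $\mathbb B_B$. Whenever $\mathcal A$ outputs $z$ with $\Psi_6^{\cF F}(z)\le c\eps/2$, Algorithm~\ref{alg} outputs $x$ with $\Psi_B^F(x)\le\eps$. It uses no more rounds or queries than $\mathcal A$. Moreover, for $f\in C^k$, $z\in\cU$ and $0\le j\le k$,
\begin{equation}\label{eq:transfer}
\|\nabla^j(\cF f-V)(z)\|\le C'\max_{0\le i\le j}\|\nabla^if(X(z))\|,
\end{equation}
where $C'$ depends only on $k$.
\end{corollary}

Applied to $F$, \eqref{eq:transfer} transfers smoothness. Applied to $f(\cdot;\xi)-F$, it transfers bounds on the noise.

The construction can be pictured as follows. Fourier features map the large ball almost isometrically onto a bounded surface. This surface has bounded curvature and never comes back close to itself. We dig a trench along it in the bowl $\frac12\|z\|^2$ and place $F$ on the floor of the trench.

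The difficulty is the rim of the trench, where the normal derivative can vanish and spurious stationary points can appear. We make the rim independent of $F$ and tilt it, with slope of order $\eps$, toward a single point. At that point the surface passes through the bottom of the bowl, and the rim disappears. The proofs are in Appendix~\ref{app:fold}.

\subsection{Unified Complexity Analysis}
Fix one of the three families of sets, any $\lambda\ge0$, and positive $\Delta,L,\rho,\sigma$. Put
\[
\Delta_\lambda=\min\{\Delta,LD^2\},\qquad\sigma_\lambda=\min\{\sigma,LD\}.
\]
Each statement below holds for all $\eps$ smaller than a threshold depending on these parameters. The symbols $\asymp$ and $\lesssim$ hide absolute constants. The hard instances have dimension polynomial in $1/\eps$.

\subsubsection{Stochastic LMO}
\begin{thm}[Stochastic LMO class]\label{thm:plain}
Under Assumptions~\ref{a1}--\ref{a2}, $\ \mathsf T(\eps)\asymp\sigma^2L\Delta_\lambda\,\eps^{-4}$.
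\end{thm}
This case serves as a baseline. A lower bound of this order for the Frank--Wolfe gap was given by \citet{buzaglo}.

\subsubsection{LMO-VR}
\begin{thm}[LMO-VR class]\label{thm:vr}
Under Assumptions~\ref{a1}--\ref{a3}, $\ \mathsf T(\eps)\asymp\sigma_\lambda L\Delta_\lambda\,\eps^{-3}$. If Assumption~\ref{a4} is added, the lower bound holds with $\min\{\Delta_\lambda,\rho D^3\}$ in place of $\Delta_\lambda$.
\end{thm}
In particular, combining variance reduction, transport and weight decay cannot improve the exponent $3$.

\subsubsection{LMO-IGT}
\begin{thm}[LMO-IGT class]\label{thm:igt}
Under Assumptions~\ref{a1}, \ref{a2} and~\ref{a4},
\[
\sigma^2\sqrt\rho\,\min\{\Delta_\lambda,\rho D^3\}\,\eps^{-7/2}\ \lesssim\ \mathsf T(\eps)\ \lesssim\ \sigma^2\sqrt\rho\,\Delta_\lambda\,\eps^{-7/2}.
\]
Hence the exponent is $3.5$ for every $\lambda$. The two sides agree up to an absolute constant when $\lambda\le\max\{(\rho/\Delta)^{1/3},\rho/L\}$.
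\end{thm}

The lower bounds in Theorems~\ref{thm:plain} and~\ref{thm:igt} are the cases $q=1$ and $q=2$ of the next result, which also allows $\sigma=0$.

\begin{thm}[Higher-order smoothness]\label{thm:high}
Let $q\ge1$ and $L_1,\dots,L_q>0$. Consider the instances for which $\nabla^jF$ is $L_j$-Lipschitz for $1\le j\le q$ and Assumption~\ref{a2} holds with $\sigma\ge0$. Put $\Delta_*=\min\{\Delta,L_1D^2,\dots,L_qD^{q+1}\}$. Then, for a constant $c_q>0$ depending only on $q$,
\[
\mathsf T(\eps)\ge c_q\Bigl(1+\frac{\sigma^2}{\eps^2}\Bigr)\Delta_*L_q^{1/q}\,\eps^{-(q+1)/q}.
\]
\end{thm}

\begin{thm}[Deterministic regime]\label{thm:det}
Under Assumptions~\ref{a1} and~\ref{a4}, every deterministic algorithm that observes only exact values and gradients needs $\Omega(\eps^{-7/4})$ queries in the worst case to reach $\Psi_{\cC,\lambda}\le\eps$. The implied constant depends only on $\Delta,L,\rho,\lambda$.
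\end{thm}

\begin{corollary}[Arbitrary norms]\label{cor:norm}
Let $\cC$ instead be the unit ball of any norm, in sufficiently large dimension, and put $D=1/\lambda$. Measure displacements in this norm and gradients in its dual. Then the lower bounds of Theorems~\ref{thm:plain}--\ref{thm:det} remain valid.
\end{corollary}

The lower bounds are proved in Appendices~\ref{app:lower} and~\ref{app:det}, and the upper bounds in Appendix~\ref{app:upper}.

\section{Conclusion}
Domain folding shows that, for bounded smooth losses, a ball of constant radius is as hard as a ball of radius $1/\eps$. As a consequence, the hierarchy $\eps^{-4}$, $\eps^{-3.5}$, $\eps^{-3}$ of LMO-based optimization is optimal at every weight decay. Weight decay can cap the effective initial gap and noise level, but it changes none of these exponents. In particular, no method can attain the rate of variance reduction under the assumptions of LMO-IGT alone. Appendix~\ref{app:lim} lists what remains open.

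\appendix
\section{Related Works}\label{app:related}

\paragraph{LMO-based methods.}
\citet{chen24} and \citet{sfyraki} interpret weight decay as a constraint. \citet{jang} introduce the RSF and prove upper bounds that are uniform in the weight decay. \citet{hubler} and \citet{zhanglin} prove lower bounds for stationarity in the nuclear norm, which is the unconstrained criterion for Muon.

\paragraph{Lower bounds on the whole space.}
\citet{carmon20} establish the exponent $(q+1)/q$. They also treat instances whose minimizer is at bounded distance from the initial point, but the domain of that problem is still the whole space. The stochastic exponents come from \citet{arjevani20,arjevani23}. For deterministic first-order methods, \citet{zhou} raised the exponent $12/7$ of \citet{carmon21} to $7/4$ using a chain of blocks, and \citet{zhang} cover randomized methods. The chain in Appendix~\ref{app:lower} is a variant of those of \citet{carmon20} and \citet{arjevani23}. The one in Appendix~\ref{app:det} follows the block idea of \citet{zhou}. We claim no novelty for either chain, and include them because folding needs additional bounds on function values.

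\paragraph{Bounded domains.}
\citet{cartis} obtain $O(\eps^{-(q+1)/q})$ evaluations under convex constraints for a localized Frank--Wolfe gap. \citet{buzaglo} prove a lower bound for the Frank--Wolfe gap that matches minibatch stochastic Frank--Wolfe. Hard instances with Lipschitz gradients on low-dimensional cubes hide a long path \citep{vavasis,bubeck}. Our trench and rim are inspired by the valleys and ridges that \citet{hubacek} and \citet{fearnley} build around such paths.

\paragraph{Embeddings.}
We use the random Fourier features of \citet{rahimi} and the classical nearest-point projection onto a set of positive reach \citep{federer}. Transferring lower bounds between norms by a linear map is also a known device \citep{guzman}.

\paragraph{Positioning of this work.}
Earlier bounded constructions embed a particular discrete path. Domain folding embeds an arbitrary high-dimensional objective together with its noise and its derivatives, and loses only dimension-free constants. To our knowledge, this reduction is new, as are the resulting tight exponents under second- and higher-order smoothness on a domain of fixed diameter.

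\section{Useful Lemmas}\label{app:lemmas}
In Appendices~\ref{app:lemmas}--\ref{app:lower}, constants depend only on the order $k$.

\begin{lemma}[Bounded embedding]\label{lem:embed}
There are $c_0>0$ and $C_0,C\ge1$ such that, for all $d\ge1$, $K\ge2$ and $\zeta\in(0,1]$, there is a smooth map $\Gamma:\R^d\to\R^N$ with $N\le(CdK/\zeta)^C$, $\Gamma(0)=0$ and $\|\Gamma\|\le2$ that satisfies the following. Here $J(x)$ denotes the Jacobian of $\Gamma$.
\begin{enumerate}[label=(\alph*)]
\item $S=J(x)^\top J(x)$ is independent of $x$, $\|S-I\|\le\frac1{10}$, and $\|\nabla^j\Gamma\|\le C_0$ for $1\le j\le k+1$.
\item $\|\Gamma(x)-\Gamma(y)\|\ge c_0\min\{1,\|x-y\|\}$ whenever $\|x-y\|\le K$.
\item $\|J(x)^\top\Gamma(x)-e^{-\|x\|^2/2}x\|\le\zeta$ whenever $\|x\|\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw independent standard Gaussian vectors $\omega_1,\dots,\omega_m\in\R^d$ and put
\[
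\Gamma(x)=m^{-1/2}\bigl(\cos\ip{\omega_i}x-1,\ \sin\ip{\omega_i}x\bigr)_{i\le m}\in\R^{2m},\qquad E(x)=1-\frac1m\sum_i\cos\ip{\omega_i}x .
\]
Then $\Gamma(0)=0$ and $\|\Gamma\|\le2$. Direct computation gives
\[
\|\nabla^j\Gamma(x)[h,\dots,h]\|^2=\frac1m\sum_i\ip{\omega_i}h^{2j},\qquad \tfrac12\|\Gamma(x)-\Gamma(y)\|^2=E(x-y),\qquad J^\top\Gamma=\nabla E .
\]
The mean of $E(x)$ is $E_0(x)=1-e^{-\|x\|^2/2}$.

For $j\le k+1$, the tensor $\frac1m\sum_i\omega_i^{\otimes2j}$ has expected squared Frobenius distance at most $Cd^{2j}/m$ from its mean. Next, coordinate $l$ of $\nabla E(x)$ is $\frac1m\sum_i\omega_{il}\sin\ip{\omega_i}x$. Each summand is a $1$-Lipschitz function of $\omega_{il}\ip{\omega_i}x$ that vanishes at zero. Symmetrization and the contraction principle \citep[Theorem~4.12]{ledoux}, with independent random signs $s_i$, give
\[
\E\sup_{\|x\|\le K}|\partial_l(E-E_0)(x)|\le4K\,\E\Bigl\|\frac1m\sum_is_i\omega_{il}\omega_i\Bigr\|\le4K\sqrt{\frac{d+2}m}.
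\]
Fix a constant $c'>0$. By Markov's inequality, for some $m$ polynomial in $dK/\zeta$ there is a draw in which all these tensors are within $\frac1{10}$ of their means and $\|\nabla(E-E_0)\|\le\min\{\zeta,c'/K\}$ on $\mathbb B_K$. This gives (c). By polarization it also gives (a), with $C_0$ independent of $c'$.

If $\|x-y\|\le1/C_0$, Taylor's theorem gives $\|\Gamma(x)-\Gamma(y)\|\ge0.4\|x-y\|$. If $1/C_0<\|x-y\|\le K$, then $E(x-y)\ge1-e^{-1/(2C_0^2)}-c'$, which is a positive constant for small $c'$. This proves (b).
\end{proof}

\begin{lemma}[Tubular coordinates]\label{lem:tube}
There is a constant $\tau\in(0,\frac15]$, independent of $d,K,\zeta$, such that
\[
\cU=\{\Gamma(x)+\nu:\ \|x\|<K/2,\ J(x)^\top\nu=0,\ \|\nu\|<5\tau\}\subset\mathbb B_3
\]
is open and each $z\in\cU$ has a unique such representation. Write $x=\pi(z)$.
\begin{enumerate}[label=(\alph*)]
\item The maps $\pi$ and $\nu$ are smooth, and their derivatives of orders $1,\dots,k$ are bounded by a constant. Also $\nabla\pi(z)\nu=0$ and $\nabla_z\|\nu\|^2=2\nu$.
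\item If $\|z\|\le\tau$, then $z\in\cU$, $\|x\|<1$ and $\|\nu\|\le\tau$.
\item For $z\in\cU$ and $h\in\R^d$ there is $t_h\perp\nu$ with $\|t_h\|\le2\|h\|$ and $\nabla\pi(z)t_h=h$. Moreover, $\ip z{t_{\hat x}}\ge-2\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $z$ has representations over both $x$ and $x'$. Then $\|\Gamma(x)-\Gamma(x')\|\le10\tau$. For small $\tau$, Lemma~\ref{lem:embed}(b) gives $\|x-x'\|\le10\tau/c_0$. On the segment $[x,x']$ the function $y\mapsto\frac12\|z-\Gamma(y)\|^2$ has Hessian $S-\ip{z-\Gamma(y)}{\nabla^2\Gamma(y)}=S+O(\tau)\succ0$. Both endpoints are critical points, so $x=x'$.

Put $M=S-\ip\nu{\nabla^2\Gamma(x)}$, and take $\tau$ small enough that $\|S^{-1}M-I\|\le\frac12$. The implicit function theorem, applied to $J(x)^\top(z-\Gamma(x))=0$, shows that $\cU$ is open, that $\pi$ is smooth, and that
\[
\nabla\pi(z)=M^{-1}J(x)^\top .
\]
Differentiating this identity $j-1$ times expresses $\nabla^j\pi$ through $M^{-1}$, $\nu$, lower derivatives of $\pi$, and derivatives of $\Gamma$ of order at most $j+1$. The number of terms depends only on $j$, so induction bounds $\nabla^j\pi$ for $j\le k$. The rest of (a) follows from $\nu=z-\Gamma(\pi(z))$ and $J^\top\nu=0$.

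For (b), let $x$ minimize $\|z-\Gamma(\cdot)\|$ over $\mathbb B_1$. The minimum is at most $\|z\|\le\tau$, so $\|\Gamma(x)\|\le2\tau<c_0$. Hence $x$ is interior, and $J(x)^\top(z-\Gamma(x))=0$.

For (c), take $t_h=J(x)S^{-1}Mh$. The first three properties are immediate. Finally,
\[
\ip z{t_{\hat x}}=\ip{J(x)^\top\Gamma(x)}{S^{-1}M\hat x}\ge e^{-\|x\|^2/2}\ip x{S^{-1}M\hat x}-\tfrac32\zeta\ge-2\zeta .\qedhere
\]
\end{proof}

\begin{lemma}[Change of LMO set]\label{lem:set}
For each $N$, each of the three families contains a set $\cC$ of dimension $O(N^4)$ that admits a linear isometry $Q$ from $\R^N$ with the following property. If $\ip{\nabla G(z)}z\ge0$ for $\|z\|\ge D/8$, then the objective $F(w)=G(Q^\top w)$ satisfies
\[
\Psi_{\cC,\lambda}(w)\ge\tfrac18\|\nabla G(Q^\top w)\|\qquad\text{for all }w.
\]
\end{lemma}

\begin{proof}
The hypothesis gives $\lambda\ip{\nabla F(w)}w\ge-\frac18\|\nabla G(Q^\top w)\|$. It therefore suffices to arrange $h_\cC(Qg)\ge\frac14\|g\|$ for all $g$. For the Euclidean ball take $Q=I$.

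There is a list of $m=O(N^2)$ vectors $s\in\{\pm1\}^N$ whose coordinates are unbiased and $4$-wise independent under the uniform distribution \citep{alon}. The map $Qg=m^{-1/2}(\ip sg)_s$ is an isometry. Since $\E\ip sg^4\le3\|g\|^4$, H\"older's inequality gives $\|Qg\|_1\ge\sqrt{m/3}\,\|g\|$. The cube of diameter one has $h_\cC=\|\cdot\|_1/(2\sqrt m)$, which proves the claim for it. For the operator-norm ball of $m\times m$ matrices, $h_\cC$ is the nuclear norm divided by $2\sqrt m$, and we place $Qg$ on the diagonal.
\end{proof}

\section{Theoretical Analysis of Domain Folding}\label{app:fold}

\subsection{Construction}
Fix three smooth scalar functions:
\begin{itemize}
\item $\chi=1$ on $(-\infty,1]$, $\chi=0$ on $[4,\infty)$, and $\chi'<0$ on $(1,4)$;
\item $\kappa=1$ on $(-\infty,2]$, $\kappa=0$ on $[3,\infty)$, and $\kappa'\le0$;
\item $\phi$ is concave on $[0,\infty)$, with $\phi(t)=t$ for $t\le\frac12$ and $\phi(t)=1$ for $t\ge\frac32$.
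\end{itemize}
The map $\varrho(x)=B\phi(\|x\|/B)\hat x$ sends $\R^d$ into $\mathbb B_B$. Since $B\ge1$, its derivatives of orders $1,\dots,k$ are bounded by a constant.

Let $\tau$ be as in Lemma~\ref{lem:tube}. Choose a constant $A$ with $A\chi(3)\min_{[2,3]}|\chi'|\ge4\tau$, and put
\[
\delta=\frac{\eps}{4\max\{1,A\|\chi'\|_\infty\}},\qquad K=\frac6\delta .
\]
We use the embedding with this $K$ and with a value $\zeta\asymp\eps$ specified below. For $z=\Gamma(x)+\nu\in\cU$ define
\begin{gather*}
u=\|\nu\|/\tau,\qquad v=2+\delta\sqrt{1+\|x\|^2},\qquad\theta=\kappa(u)\,\kappa(\|x\|/B),\qquad X=\varrho(x),\\
V=(1-\theta)\tfrac12\|z\|^2-\theta-A\chi(u)\chi(v).
\end{gather*}
Off $\cU$, put $\theta=0$ and $V=\frac12\|z\|^2$. Since $B\le1/\eps$, we have
\begin{equation}\label{eq:v}
\|x\|\le3B\quad\Longrightarrow\quad v\le3 .
\end{equation}
Both $\theta$ and $\chi(u)\chi(v)$ vanish off the compact subset $\{u\le4,\ \|x\|\le2/\delta\}$ of $\cU$. The cutoffs are constant for $u\le1$ and for $\|x\|\le2B$, so the norms inside them are differentiated only away from zero. Part (i) of Theorem~\ref{thm:fold} now follows from Lemma~\ref{lem:tube}(a) and the chain rule.

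Both $\chi$ and $\chi'$ vanish at $4$, and $u$ and $v$ are Lipschitz with constants independent of $d,K,\zeta$. So there is a constant $b\in(3,4)$ such that
\begin{equation}\label{eq:b}
\max\{u,v\}\ge b\quad\Longrightarrow\quad A\,\|\nabla_z(\chi(u)\chi(v))\|\le\tau/2 .
\end{equation}
The tilt of the trench is
\[
\mu=A\delta\,\chi(u)\,|\chi'(v)|\,\frac{\|x\|}{\sqrt{1+\|x\|^2}} .
\]
With the constant $c_1=\min\{1,\frac12A\tau\chi(b)\min_{[2,b]}|\chi'|\}$, it satisfies
\begin{equation}\label{eq:mu}
0\le\mu\le\eps/4\ \text{ on }\cU,\qquad\mu\ge c_1\delta\ \text{ if }u,v<b\text{ and }\|x\|\ge\tau .
\end{equation}
No constant chosen so far depends on $\zeta$. We set $\zeta=c_1\delta/4$, which gives $N\le(Cd/\eps)^C$.

\subsection{Proof of Theorem~\ref{thm:fold}(ii)}
Let $G=\cF F$ and $\tilde F=F\circ\varrho$. On $\cU$ put $W=\frac12\|z\|^2+1-\tilde F(x)$, which is nonnegative because $|F|\le1$. Then
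\begin{equation}\label{eq:grad}
\nabla G=(1-\theta)z-W\nabla\theta+(\nabla\pi)^\top\bigl(\theta\nabla\tilde F(x)+\mu\hat x\bigr)+\frac A\tau|\chi'(u)|\chi(v)\,\hat\nu .
\end{equation}
By Lemma~\ref{lem:tube}, the direction $\hat\nu$ increases $u$ and leaves $x$ unchanged to first order. The direction $t_{\hat x}$ moves $x$ radially outward and leaves $u$ unchanged to first order. Hence $\theta$ has nonpositive derivative in both directions, and \eqref{eq:grad} gives
\begin{align}
\|\nabla G\|\ge\ip{\nabla G}{\hat\nu}&\ge(1-\theta)\ip z{\hat\nu}+\frac A\tau|\chi'(u)|\chi(v)&&(\nu\ne0),\label{eq:N}\\
2\|\nabla G\|\ge\ip{\nabla G}{t_{\hat x}}&\ge\theta\ip{\nabla\tilde F(x)}{\hat x}+\mu-2\zeta&&(x\ne0).\label{eq:T}
\end{align}
Call $\{z\in\cU:u\le2,\ \|x\|\le2B\}$ the \emph{floor}. Since $\delta/\eps$ is a constant, we can choose $c$ so that $c\eps<\min\{\tau/2,\,c_1\delta/4\}$.

\paragraph{Step 1: off the floor, $\|\nabla G\|>c\eps$.}
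Let $z$ be off the floor. By Lemma~\ref{lem:tube}(b), $\|z\|>\tau$.

Suppose first that $z\notin\cU$ or $\max\{u,v\}\ge b$. Then $\theta$ vanishes near $z$, using \eqref{eq:v} when $v\ge b$. By \eqref{eq:b}, $\|\nabla G\|\ge\|z\|-\tau/2\ge\tau/2$.

Otherwise $z\in\cU$ and $u,v<b$, and one of the following cases applies.
\begin{enumerate}
\item \emph{$2<u\le3$ and $\|x\|\le2B$.} Here $\|z\|\le3$ and $v\le3$. By the choice of $A$, \eqref{eq:N} gives $\|\nabla G\|\ge-3+4=1$.
\item \emph{$u>3$ and $\|x\|<\tau$.} Here $\theta=0$ and $\ip z{\hat\nu}\ge\|\nu\|-\|\Gamma(x)\|\ge3\tau-2\tau$. So \eqref{eq:N} gives $\|\nabla G\|\ge\tau$.
\item \emph{$u>3$ and $\|x\|\ge\tau$, or $\|x\|>2B$.} In the first situation $\theta=0$. In the second, $\tilde F$ is locally constant along the ray through $x$. Thus the first term in \eqref{eq:T} vanishes, and \eqref{eq:mu} gives $\|\nabla G\|\ge(c_1\delta-2\zeta)/2=c_1\delta/4$.
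\end{enumerate}

\paragraph{Step 2: on the floor, a small gradient solves the original problem.}
Suppose $\|\nabla G(z)\|\le c\eps$. By Step~1, $z$ lies on the floor, where $\theta=1$ and $\nabla\theta=0$. Pairing \eqref{eq:grad} with $t_h$ for every unit vector $h$ yields
\[
\nabla\tilde F(x)=-\mu\hat x+e,\qquad\|e\|\le2c\eps<c_1\delta\le\eps/4 .
\]
Let $g=\nabla F(\varrho(x))$ and $s=\|x\|/B$. If $s\le\frac12$, then $g=\nabla\tilde F(x)$, and $\Psi^F_B(\varrho(x))\le2\|g\|\le\eps$.

If $s>\frac12$, write $g=\alpha\hat x+g_\perp$ with $g_\perp\perp\hat x$. The chain rule gives
\[
\nabla\tilde F(x)=\phi'(s)\alpha\,\hat x+\frac{\phi(s)}s\,g_\perp .
\]
Now $\|x\|\ge\tau$, so $\mu>\|e\|$ by \eqref{eq:mu}. Hence $-\eps/2\le\phi'(s)\alpha<0$. This forces $\alpha<0$ and $s<\frac32$. On $(\frac12,\frac32)$, concavity gives $\phi(s)/s\ge\frac23$ and $1-\phi(s)\le\phi'(s)$. Therefore
\[
\Psi_B^F(\varrho(x))=\|g\|+\phi(s)\alpha\le\|g_\perp\|+(1-\phi(s))|\alpha|\le\tfrac38\eps+\tfrac12\eps\le\eps .
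\]
This proves Theorem~\ref{thm:fold}. \qed

\subsection{Proof of Corollary~\ref{cor:red}}
Outside $\mathbb B_3$ we have $\nabla G(z)=z$. Hence $\ip{\nabla G(z)}z\ge-3\|\nabla G(z)\|$ everywhere, and $\Psi_6^G\ge\frac12\|\nabla G\|$. The first claim follows from Theorem~\ref{thm:fold}(ii). The bound \eqref{eq:transfer} follows from part (i) and the chain rule applied to $\theta\cdot(f\circ X)$. \qed

\section{Theoretical Analysis of the Randomized Lower Bounds}\label{app:lower}

\subsection{A Chain on a Large Ball}
Fix smooth nondecreasing functions $\psi,\varphi\ge0$ on $\R$ as follows. The function $\psi$ equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. The derivative $\varphi'$ equals $1$ on $[-1,1]$ and $0$ off $(-2,2)$. Put $\gamma(t)=\psi(4|t|)$. For $a\in\R^n$, with $a_0=1$, define
\[
h_i(a)=\psi(-a_{i-1})\varphi(-a_i)-\psi(a_{i-1})\varphi(a_i),\qquad\Theta_i(a)=\kappa\Bigl(2+2\sum_{l\ge i}\gamma(a_l)\Bigr).
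\]
For $\xi\sim\mathrm{Bernoulli}(p)$ let
\[
H=\sum_{i=1}^nh_i,\qquad Z=\sum_{i=1}^n\Theta_ih_i,\qquad h(\cdot;\xi)=H+(\xi/p-1)Z .
\]

\begin{lemma}\label{lem:chain}
There is a constant $C_1\ge1$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item $|H|\le C_1n$, $\|\nabla H\|\le C_1\sqrt n$, $\|\nabla^jH\|\le C_1$ for $2\le j\le k$, and $\|\nabla^jZ\|\le C_1$ for $0\le j\le k$.
\item $|\ip{\nabla H(a)}a|\le2\sqrt n\,\|\nabla H(a)\|$. If $|a_n|<1$, then $\|\nabla H(a)\|\ge1$.
\item Let $P_j$ set all coordinates after the $j$th to zero. If $|a_i|<\frac18$ for all $i>j$, then $h(a;\xi)=h(P_{j+\xi}a;\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each $h_i$ has bounded derivatives and involves two adjacent coordinates, which gives the bounds on $H$.

On the support of $\Theta_ih_i$ we have $|a_{i-1}|\ge\frac12$ and $\sum_{l\ge i}\gamma(a_l)\le\frac12$. The latter implies $|a_l|<\frac14$ for $l\ge i$. The supports are therefore disjoint, and it suffices to bound one term. Since $\gamma\ge0$, we have $(\gamma')^2\le2\|\gamma''\|_\infty\gamma$. So the gradient of $\sum_{l\ge i}\gamma(a_l)$ is bounded on this support. Its higher derivatives are diagonal tensors with bounded entries, and hence have bounded operator norm.

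(b) The partial derivative $\partial_iH$ vanishes when $|a_i|\ge2$, which gives the first claim. For the second, note that every $h_i$ is nonincreasing in each coordinate. At the first index $i$ with $|a_i|<1$ we have $|a_{i-1}|\ge1$, so $\partial_iH\le\partial_ih_i=-1$.

(c) On this set, $h_i=0$ for $i>j+1$, every $\Theta_i$ depends only on $a_1,\dots,a_j$, and $\Theta_{j+1}=1$. The only term involving a later coordinate is $(\xi/p)h_{j+1}$, which involves $a_{j+1}$.
\end{proof}

\begin{lemma}[Random rotation]\label{lem:rot}
There is $d$ polynomial in $n/p$ with the following property. Let $U=(u_1,\dots,u_n)$ be a uniformly random orthonormal frame in $\R^d$. Run any algorithm on $x\mapsto h(U^\top x;\xi)$ for $T\le n/(4p)$ rounds, with all queries and the output in $\mathbb B_{4C_1n}$. With probability at least $\frac12$, the output $x$ satisfies $|\ip{u_n}x|<1$.
\end{lemma}

\begin{proof}
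Let $j_t=\xi_1+\dots+\xi_{t-1}$, and treat the output as a query in round $T+1$. Consider a modified run in which round $t$ is answered using $h(P_{j_t+\xi_t}U^\top x;\xi_t)$.

Condition on the samples and on the randomness of the algorithm. In the modified run, a query $x$ of round $t$ depends only on the columns $u_i$ with $i\le j_t$. Given these, each later column is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality,
\[
\Pr\bigl(|\ip{u_i}x|\ge\tfrac18\bigr)\le\frac{64(4C_1n)^2}{d-n}\qquad(i>j_t).
\]
There are at most $2(T+1)n$ such events. For polynomially large $d$, none of them occurs with probability at least $\frac34$. In that case the true and modified runs coincide, by induction on $t$, because Lemma~\ref{lem:chain}(c) holds in a neighborhood of each query. Finally, $\Pr(j_{T+1}\ge n)\le Tp/n\le\frac14$.
\end{proof}

\subsection{The Folded Chain}
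\begin{lemma}\label{lem:master}
Let $n\ge1$, $p\in(0,1]$, $\eps>0$ and $0<r\le D/24$. Each of the three families contains a set $\cC$, of dimension polynomial in $n/p$, with the following property. For every algorithm with at most $n/(4p)$ rounds there is a smooth instance $f=F+(\xi/p-1)Y$, with $\xi\sim\mathrm{Bernoulli}(p)$, on which the output has $\E\Psi_{\cC,\lambda}>\eps$. This instance satisfies
\begin{gather*}
F(0)-\inf F\le C\eps rn,\qquad\|\nabla^jF\|\le C\eps r\,(nD^{-j}+r^{-j})\quad(2\le j\le k),\\
\|\nabla^jY\|\le C\eps r^{1-j}\quad(0\le j\le k).
\end{gather*}
\end{lemma}

\begin{proof}
Put $\ell=\min\{D/24,nr\}$ and $\bar r=r/\ell\in[1/n,1]$. Define
\[
f_0(x;\xi)=\frac{h(U^\top x/\bar r;\xi)}{C_1n},\qquad B=4C_1n\bar r,\qquad\eps_0=1/B .
\]
The mean $F_0$ of $f_0$ has $|F_0|\le1$. If $|\ip{u_n}{x/\bar r}|<1$, then Lemma~\ref{lem:chain}(b) gives
\[
\Psi_B^{F_0}(x)\ge\frac1{C_1n\bar r}\Bigl(1-\frac{2\sqrt n}{4C_1n}\Bigr)\ge2\eps_0 .
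\]
Let $\cF$ be the operator of Theorem~\ref{thm:fold} for $(d,\eps_0,B)$, and let $Q$ be the isometry of Lemma~\ref{lem:set}. Neither depends on $U$. With $g=128\eps/c$, set
\[
f(w;\xi)=C_1ngr\,\bigl(\cF f_0(\cdot;\xi)\bigr)(Q^\top w/\ell).
\]
As in Algorithm~\ref{alg}, an algorithm for $f$ induces an algorithm for $f_0$ on $\mathbb B_B$ with the same number of rounds. By Lemma~\ref{lem:rot}, the induced output has $\Psi_B^{F_0}\ge2\eps_0$ with probability at least $\frac12$. On this event Theorem~\ref{thm:fold}(ii) shows that the original output $w$ satisfies
\[
\|\nabla F(w)\|>\frac{C_1ngr}\ell\,c\eps_0=\frac{cg}4=32\eps .
\]
Since $3\ell\le D/8$, Lemma~\ref{lem:set} applies. It gives $\Psi_{\cC,\lambda}(w)>4\eps$ on this event and $\Psi_{\cC,\lambda}\ge0$ everywhere. So $\E\Psi_{\cC,\lambda}>\eps$ for some fixed $U$.

The bound on the gap holds because $\cF F_0-\frac12\|\cdot\|^2$ is bounded by a constant. For $2\le j\le k$, \eqref{eq:transfer} and Lemma~\ref{lem:chain}(a) give
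\[
\|\nabla^j\cF F_0\|\le C\bigl(1+n^{-1/2}\bar r^{-1}+n^{-1}\bar r^{-j}\bigr)\le2C\bigl(1+n^{-1}\bar r^{-j}\bigr),
\]
where we used $\bar r\le1$ and $n^{-1/2}\bar r^{-1}\le1+n^{-1}\bar r^{-2}$. After rescaling, $\|\nabla^jF\|\le C\eps r(n\ell^{-j}+r^{-j})$, and $n\ell^{-j}\le n(24/D)^j+r^{-j}$. Applying \eqref{eq:transfer} to $Z(U^\top\cdot/\bar r)$ gives $\|\nabla^jY\|\le C\eps r\,\ell^{-j}\bar r^{-j}=C\eps r^{1-j}$.
\end{proof}

In the next two proofs, $C'$ is a sufficiently large constant and $c'$ is a sufficiently small one.

\subsection{Proof of Theorem~\ref{thm:high}}
Apply Lemma~\ref{lem:master} with $k=q+1$ and
\[
r=C'(\eps/L_q)^{1/q},\qquad n=\Bigl\lfloor\frac{c'\Delta_*}{\eps r}\Bigr\rfloor,\qquad p=\min\{1,C'\eps^2/\sigma^2\},
\]
where $p=1$ if $\sigma=0$. For small $\eps$ we have $n\ge1$ and $r\le D/24$.

The gap is at most $Cc'\Delta_*\le\Delta$. In the bound on $\nabla^jF$, the first term is at most $Cc'\Delta_*D^{-j}\le L_{j-1}/2$. The second term, $C\eps r^{1-j}$, is at most $L_q/2$ for $j=q+1$ and tends to zero with $\eps$ for $j\le q$. The variance is at most $C^2\eps^2(1-p)/p\le\sigma^2$. The instance thus belongs to the class, and $\mathsf T(\eps)>n/(4p)$ is the stated bound. \qed

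\subsection{Proof of the Lower Bound in Theorem~\ref{thm:vr}}
Apply Lemma~\ref{lem:master} with $k=3$ and
\[
r=\frac{\sigma_\lambda}{24L}\le\frac D{24},\qquad n=\Bigl\lfloor\frac{c'\Delta_\lambda}{\eps r}\Bigr\rfloor,\qquad p=\frac{C'\eps^2}{\sigma_\lambda^2}.
\]
For small $\eps$ we have $p\le1$ and $n\ge1$. As above, the gap is at most $\Delta$, the variance is at most $\sigma^2$, and $\|\nabla^2F\|\le L/2$. Moreover, $\|\nabla^2Y\|/\sqrt p\le24CL/\sqrt{C'}\le L/2$. Since $\E(\xi/p-1)^2\le1/p$, Assumption~\ref{a3} holds. Hence
\[
\mathsf T(\eps)>\frac n{4p}\gtrsim\sigma_\lambda L\Delta_\lambda\,\eps^{-3}.
\]
If $\Delta_\lambda$ is replaced by $\min\{\Delta_\lambda,\rho D^3\}$ in the definition of $n$, then also $\|\nabla^3F\|\le Cc'\rho+C\eps/r^2\le\rho$ for small $\eps$. \qed

\section{Theoretical Analysis of the Deterministic Regime}\label{app:det}

\subsection{Proof of Theorem~\ref{thm:det}}
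\paragraph{A chain of blocks.}
Let $m\ge1$ and $n=m^6$. Let $\Lambda_0$ be the Laplacian of the path on $3m$ vertices, and put $\Lambda=I+36m^2\Lambda_0$. Then $I\preceq\Lambda\preceq145m^2I$. The smallest positive eigenvalue of $\Lambda_0$ is $4\sin^2(\pi/(6m))\ge4/(9m^2)$. So $\Lambda^{-1}$ is within $\frac1{17}$ of the projection onto the constant vectors.

Let $b$ and $b'$ be the unit-norm indicator vectors of the first $m$ and the last $m$ coordinates. It follows that
\begin{equation}\label{eq:green}
\ip e{\Lambda^{-1}e'}\in[\tfrac14,\tfrac12]\qquad\text{for all }e,e'\in\{b,b'\}.
\end{equation}
For $y=(y_1,\dots,y_n)$ with $y_i\in\R^{3m}$, put $t_i=\ip b{y_i}$, $s_i=\ip{b'}{y_i}$ and $s_0=1$. Define
\[
H=H_0-P,\qquad H_0(y)=\tfrac12\sum_iy_i^\top\Lambda y_i,\qquad P(y)=32\sum_i\psi(s_{i-1})\varphi(t_i/4).
\]
Then $\nabla_{y_i}H=\Lambda y_i-\alpha_ib-\beta_ib'$. Here $\alpha_i=8\psi(s_{i-1})\varphi'(t_i/4)\ge0$, and $\beta_i\ge0$ vanishes when $s_i=0$. We claim that
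\begin{equation}\label{eq:block}
s_n<1\quad\Longrightarrow\quad\|\nabla H(y)\|>\tfrac12 .
\end{equation}
Suppose instead that $\|\nabla H(y)\|\le\frac12$, and take the first $i$ with $s_i<1$. By \eqref{eq:green}, both $s_i$ and $t_i$ lie between $(\alpha_i+\beta_i)/4-\frac12$ and $(\alpha_i+\beta_i)/2+\frac12$. Thus $\alpha_i+\beta_i<6$ and $|t_i|\le4$. Since $s_{i-1}\ge1$, this gives $\alpha_i=8$, a contradiction.

\paragraph{Query count.}
Split each block into $m+2$ consecutive groups: the first $m$ coordinates, then $m$ singletons, then the last $m$ coordinates. If $y$ is supported on the first $t-1$ groups, the formula for the gradient shows that $\nabla H(y)$ is supported on the first $t$.

Consider a deterministic algorithm with access to values and gradients of $H(m^2U^\top x)$ on $\R^{4nm}$. After its $t$th query, choose the columns of $U$ in group $t$ orthonormal, and orthogonal to all queries and columns so far. All later columns will be chosen in the same way, so this determines the $t$th answer. Treat the output as a final query, and complete $U$ orthogonally to all queries. If the algorithm makes fewer than $nm=m^7$ queries, its output has $s_n=0$.

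\paragraph{Truncation.}
The function $H$ is unbounded, so we truncate it before folding. Choose an absolute constant $C_2\ge73$ with $0\le P\le C_2n$ and $|\ip{\nabla P(y)}y|\le C_2n$. Let $\Upsilon$ be smooth and nondecreasing, with $\Upsilon(t)=t$ for $t\le1$ and $\Upsilon(t)=2$ for $t\ge2$. Put $\eps_1=1/(32C_2m^4)$, $B=1/(4\eps_1)$, and
\[
\bar H(x)=\frac{H(m^2U^\top x)}{C_2n},\qquad F_0(x)=\tfrac14\Upsilon(\bar H(x))+\eps_1\sqrt{1+\|x\|^2}.
\]
We have $\|\nabla^2H\|=O(m^2)$ and $\|\nabla^3H\|=O(1)$. So the second and third derivatives of $\bar H$ are $O(1)$. Since $\bar H\ge-1$, its gradient is also $O(1)$ on $\{\bar H\le2\}$. Hence the first three derivatives of $F_0$ are $O(1)$, and $|F_0|\le1$ on $\mathbb B_B$.

Let $y=m^2U^\top x$ have $s_n<1$. We show that $\Psi_B^{F_0}(x)>\eps_1/2$.
\begin{itemize}
\item If $\bar H(x)\le1$, then $\|y\|^2\le2H_0\le4C_2n$, so $\|U^\top x\|\le B/2$. By \eqref{eq:block}, $\|\nabla\bar H(x)\|>16\eps_1$. Thus $\Psi_B^{F_0}(x)\ge\frac18\|\nabla\bar H(x)\|-\eps_1>\eps_1$.
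\item If $\bar H(x)>1$, then $C_2n<H_0\le73n\|x\|^2$, so $\|x\|>1$. Also $\ip{\nabla H(y)}y\ge2H_0-C_2n>0$. Thus $\Psi_B^{F_0}(x)\ge\ip{\nabla F_0(x)}{\hat x}\ge\eps_1/\sqrt2$.
\end{itemize}

\paragraph{Folding.}
Apply Theorem~\ref{thm:fold} with $k=3$ and accuracy $\eps_1/2$. A first-order query to $\cF F_0$ needs at most one first-order query to $\bar H$. So for every deterministic algorithm with fewer than $m^7$ queries, some $U$ leaves $\|\nabla\cF F_0\|>c\eps_1/2$ at the output.

Take $F(w)=a\,(\cF F_0)(Q^\top w/\ell)$ with $\ell=\min\{1,D/24\}$. By \eqref{eq:transfer}, the conditions on $\Delta$, $L$ and $\rho$ hold for some $a>0$ independent of $m$. By Lemma~\ref{lem:set}, the output has $\Psi_{\cC,\lambda}>a'm^{-4}$, with $a'>0$ independent of $m$. Choosing $m=\lfloor(a'/\eps)^{1/4}\rfloor$ completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:norm}}
By Dvoretzky's theorem \citep{milman}, for every $N$ and every norm $h_\cC$ in sufficiently large dimension, there is a linear map $Q$ on $\R^N$ with $\|g\|\le h_\cC(Qg)\le2\|g\|$. Use this map in Lemma~\ref{lem:set}, whose proof needs only the lower bound. By duality, $\|Q^\top w\|\le2$ for $w\in\cC$. Composition with $Q^\top$ therefore multiplies each bound on a $j$th derivative by at most $2^j$ in the new norms, for the objective and for the noise alike. These factors are absorbed into the constants. \qed

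\section{Theoretical Analysis of the Upper Bounds}\label{app:upper}
The upper bounds use known methods after a warm start. It suffices to reach accuracy $O(\eps)$, and each method returns a uniformly random iterate.

\paragraph{Warm start.}
Average $\lceil\sigma^2/\eps^2\rceil$ gradients at $0$ to obtain $\bar g$. If $\Delta\le LD^2$, start at $w_0=0$. Otherwise let $w_0$ minimize $\ip{\bar g}\cdot$ over $\cP$. Smoothness then gives
\[
F(w_0)-F(w)\le D\|\bar g-\nabla F(0)\|+LD^2\qquad\text{for all }w\in\cP .
\]
In both cases $\Delta_0:=\E F(w_0)-\inf_\cP F\le2\Delta_\lambda$, provided $\eps\le LD$.

\paragraph{Stochastic LMO and LMO-IGT.}
Set both momentum parameters to $1-a$, and let $\lambda\eta\le1$. Theorems~3.2 and~3.5 of \citet{jang} give
\[
\frac1T\sum_{t<T}\E\Psi_{\cC,\lambda}(w_t)\le\frac{\Delta_0}{T\eta}+2\sigma\sqrt a+\frac\sigma{Ta}+
\begin{cases}L\eta/a&\text{for stochastic LMO},\\ L\eta/2+\rho\eta^2/a^2&\text{for LMO-IGT}.\end{cases}
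\]
Their proofs use a lower bound on $F$ only at $w_T\in\cP$, so the gap over $\cP$ suffices.

Take $a=\eps^2/\sigma^2$, with $\eta=a\eps/L$ in the first case and $\eta=a\sqrt{\eps/\rho}$ in the second. For small $\eps$, the right side is $O(\eps)$ once $T\ge\Delta_\lambda/(\eps\eta)+\sigma^3/\eps^3$. The first term dominates as $\eps\to0$, which gives the upper bounds in Theorems~\ref{thm:plain} and~\ref{thm:igt}.

\paragraph{LMO-VR.}
We use the recursive estimator of \citet{fang} and \citet{yurtsever}. Let $m=\lceil\sigma_\lambda^2/\eps^2\rceil$ and $\eta=\eps/(L\sqrt m)$. Every $m$ steps, reset $g_t$ to an average of $m$ fresh samples of
\[
\nabla f(w_t;\xi)\quad\text{if }\sigma\le LD,\qquad\qquad\bar g+\nabla f(w_t;\xi)-\nabla f(0;\xi)\quad\text{otherwise}.
\]
The mean squared error after a reset is at most $2\eps^2$. Between resets, put $g_t=g_{t-1}+\nabla f(w_t;\xi_t)-\nabla f(w_{t-1};\xi_t)$. Each step adds a martingale increment of variance at most $L^2\eta^2=\eps^2/m$. Hence $\E\|g_t-\nabla F(w_t)\|^2\le3\eps^2$ throughout. Lemma~B.2 of \citet{jang} states that
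\[
\frac1T\sum_{t<T}\E\Psi_{\cC,\lambda}(w_t)\le\frac{\Delta_0}{T\eta}+\frac1T\sum_{t<T}\E\|g_t-\nabla F(w_t)\|+\frac{L\eta}2 .
\]
This is $O(\eps)$ for $T=\lceil\Delta_\lambda/(\eps\eta)\rceil$. The number of rounds is $O(T+\sigma^2/\eps^2)=O(\sigma_\lambda L\Delta_\lambda\eps^{-3})$ for small $\eps$, which completes the proof of Theorem~\ref{thm:vr}. \qed

\section{Limitations}\label{app:lim}
When $\rho D^3<\Delta_\lambda$, Theorem~\ref{thm:igt} determines the exponent but leaves a factor $\Delta_\lambda/(\rho D^3)$, independent of $\eps$, between the two bounds. Theorem~\ref{thm:det} covers deterministic algorithms only. It reaches the optimal exponent of the unconstrained problem, but we do not prove a matching upper bound for the RSF.

The black-box reduction needs a bounded loss and access to sample values as well as gradients. It concerns oracle calls, and we make no claim about the cost of computing $X$. Finally, all of our lower bounds are worst-case statements in growing dimension. They do not address the benefits of weight decay for generalization or for particular architectures.

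\end{document}
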